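# Worst-case depth of the convergence guarantee for linearly-constrained optimization with a quantum alternating operator ansatz

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldstein-Gelb and Lotshaw proved that a quantum alternating operator ansatz (QAOA$^+$) built from "merge" operators converges to the optimum of any problem with one linear constraint whose coefficients are sequential integers. We bound the number of layers this takes on $N$ qubits. For polynomial-size mixing families covered by their theorem and polynomially bounded integer objectives, $2^{O(N^2\log N)}$ layers suffice. This is optimal in the worst case for the simultaneous mixer started in its ground state, where even their minimal family can need $2^{\Omega(N^2)}$ layers. Their warm-start ansatz can need $2^{\Omega(N)}$ layers, for a suitable warm start and a suitable family covered by their theorem. For one linear constraint with unrestricted coefficients, we construct an instance and a warm start on which the ansatz converges but needs $2^{2^{\Theta(N)}}$ layers with the simultaneous mixer of every mixing family of merge operators. Both warm-start bounds have versions for gate-by-gate mixers with a specified family and gate order. All our depth lower bounds are unconditional, use linear objectives, and hold for arbitrary real angles.

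## I. Introduction

The quantum approximate optimization algorithm [1] and its constrained generalization QAOA$^+$ [2] are supported by a large-depth guarantee. If the mixer is nonpositive and connects all feasible solutions, then a deep enough circuit takes the mixer's ground state to an optimal solution [3]. Goldstein-Gelb and Lotshaw [4] established this connectivity for a linear constraint containing the coefficients $1,1,2,\ldots,k$. They also introduced an ansatz that keeps the guarantee when started from any feasible bitstring. They left open the resource costs, and the extension to several constraints or to general coefficients.

One might hope to improve "deep enough" to polynomial depth on easy objectives, or at least to the $2^{O(N)}$ cost of exhaustive search. A small spectral gap does not rule this out, because optimal angles need not follow an adiabatic path. We therefore need bounds that hold for all angles.

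Several such bounds are known. Benchasattabuse *et al.* [5] derive them from quantum speed limits, obtaining polynomial bounds for optimization and the Grover bound for search. Related bounds cover warm starts [6] and the Grover mixer [7]. Herman *et al.* [8] separate each fixed depth from the next using oracle objectives. Closest to our setting, Binkowski and Flannigan [9] construct connecting mixers for equality constraints with polynomially bounded weights. They also exhibit a binary counter that a given set of gates needs exponentially many steps to traverse. Such distance arguments cannot exceed the number of feasible states. We know of no earlier example in which the guarantee holds but optimal angles need more than $2^{O(N)}$ layers.

We construct such examples and prove upper bounds that match two of them. The table lists the layers needed to reach the optimum with probability $1/2$ on our instances. Terms are defined in Sec. II.

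| Constraints | Initial state | Mixing family | Mixer | Layers |
|---|---|---|---|---|
| one, sequential | ground state | $\mathcal F_{3\text{-max}}$ | simultaneous | $2^{\Omega(N)}$ |
| one, sequential | ground state | $\mathcal F_{\min}$ | simultaneous | $2^{\Omega(N^2)}$ |
| one, sequential | ground state | $\mathcal F_{\min}$ plus swaps | simultaneous | $2^{\Theta(N^2\log N)}$ |
| one, sequential | chosen warm start | $\mathcal F_{\min}$ plus swaps | simultaneous, or sequential in a chosen order | $2^{\Omega(N)}$ |
| $t\ge2$, sequential | chosen warm start | any made of merge operators | simultaneous | $2^{N^{\Omega(t)}}$ |
| one, general | chosen warm start | any made of merge operators | simultaneous | $2^{2^{\Theta(N)}}$ |

## II. Quantum combinatorial optimization with linear constraints

This section recalls the framework of Ref. [4].

### A. Constraints and mixing families

We minimize $\mathcal C(z)$ over $z\in\{0,1\}^N$ subject to one or more constraints $\sum_i s_iz_i=b$. A constraint is *sequential* if its coefficients take exactly the values $1,\ldots,k$, with 1 occurring at least twice. We then write $z_{[\kappa,l]}$ for the $l$th variable with coefficient $\kappa$.

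The *merge operator* $M_{I,i^*}$ is $|0_I1_{i^*}\rangle\langle1_I0_{i^*}|+\text{h.c.}$, where $i^*\notin I$ and $\sum_{i\in I}s_i=s_{i^*}$ in every constraint. It is a *swap* if $|I|=1$. For a set $\mathcal F$ of merge operators, put $B=-\sum_{M\in\mathcal F}M$. We restrict all operators to the span of the feasible states. There $-B$ is the adjacency matrix of a simple graph $G(\mathcal F)$, and $\mathcal F$ is a *mixing family* when this graph is connected.

For a sequential constraint, $\mathcal F_{\min}$ consists of

- the swaps of $[\kappa,l]$ with $[\kappa,l+1]$;
- the operators $M_{\{[1,1],[\kappa,1]\},[\kappa+1,1]}$ for $2\le\kappa<k$;
- the operator $M_{\{[1,1],[1,2]\},[2,1]}$, if $k\ge2$.

We call $\mathcal F$ *admissible* if it contains $\mathcal F_{\min}$. The main theorem of Ref. [4] says that admissible families are mixing families. Its simulations use $\mathcal F_{\min}$ and the family $\mathcal F_{3\text{-max}}$ of all merge operators on at most three qubits.

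### B. Ansätze and the adiabatic limit

The mixer $U_B(\beta)$ is either *simultaneous*, $e^{-i\beta B}$, or *sequential*, $\prod_{M\in\mathcal F}e^{i\beta M}$ in a fixed order. Let $C|z\rangle=\mathcal C(z)|z\rangle$. The *ground-state ansatz* and the *warm-start ansatz* are, respectively,

$$
\prod_{l=1}^pU_B(\beta_l)e^{-i\gamma_lC}\,|\psi_0\rangle,
\qquad
\prod_{l=1}^pe^{-i\gamma_lC}U_B(\beta_l)e^{-i\alpha_lA}\,|z^o\rangle .
$$

Here $\psi_0$ is the ground state of $B$, and $z^o$ is feasible. The operator $A$ measures Hamming distance from $z^o$, which agrees with Ref. [4] up to an additive constant. We write $\Pr_{\rm opt}$ for the probability of measuring an optimal solution.

A *schedule* is a path $H(s)=\alpha(s)A+\beta(s)B+\gamma(s)C$ from $H(0)=A$ to $H(1)=C$. Its coefficients are continuously differentiable and lie in $[0,1]$, with $\beta>0$ on $(0,1)$. Its adiabatic timescale is

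$$
T_A=\sup_s\max_{j>0}\frac{|\langle E_0|\partial_sH|E_j\rangle|}{(E_j-E_0)^2}.
$$

## III. Depth bounds for a linear constraint containing sequential coefficients

### A. A finite-depth guarantee

**Theorem III.1.** *Let $\mathcal F$ be a mixing family of merge operators whose graph has diameter $D\ge1$. Let $\mathcal C$ be integer-valued with $|\mathcal C|\le W$, and put $L=N+|\mathcal F|+W$. For $0<\epsilon<1$, either ansatz with either mixer attains $\Pr_{\rm opt}\ge1-\epsilon$ with*

$$p\le 2^{O(N)}(L/\epsilon)^{O(D)}.$$

*For a sequential constraint and an admissible family, $D\le5N^2$.*

Appendix A proves this by routing every solution to a normal form and converting the diameter into a gap bound. The second step parallels the known bound $2^{-O(N\log N)}$ for the transverse field [10, Appendix D].

At fixed $\epsilon$ and polynomial $W$, we obtain $2^{O(N^2\log N)}$ layers for polynomial-size admissible families. For arbitrary constraints we obtain $2^{2^{O(N)}}$, since $D<2^N$ and $|\mathcal F|\le N2^N$.

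### B. Lower bounds for the ground-state ansatz

Consider the following problem on $N=4k$ variables:

$$
\min\,(-z_{[k,1]})\quad\text{s.t.}\quad\sum_{l=1}^{3k+1}z_{[1,l]}+\sum_{\kappa=2}^k\kappa z_{[\kappa,1]}=k. \tag{1}
$$

Its unique optimum $v$ has $z_{[k,1]}=1$ and no other ones. Call the last $2k$ variables of coefficient one the *reservoir*. Let $\mathcal F_*$ be $\mathcal F_{\min}$ together with all swaps inside the reservoir. Set $g(N)=N$, $N^2$ and $N^2\log N$ for $\mathcal F_{3\text{-max}}$, $\mathcal F_{\min}$ and $\mathcal F_*$, respectively.

**Theorem III.2.** *There is a constant $c>0$ such that the following hold for problem (1) when $k$ is large.*

*(a) For each of the three families, the ground-state ansatz with the simultaneous mixer satisfies $\Pr_{\rm opt}\le(2p+1)^2\,2^{-cg(N)}$ for all angles.*

*(b) For $\mathcal F_{\min}$ and $\mathcal F_*$, and any feasible $z^o$ supported in the reservoir, every schedule has $T_A\ge2^{cg(N)}$.*

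The proof is in Appendix B. The mixer lowers its energy by breaking the total $k$ into many units and spreading them out. For $\mathcal F_{\min}$ and $\mathcal F_*$, reassembling them takes order $k^2$ moves, and the ground-state amplitude decays at each move. The extra swaps of $\mathcal F_*$ bind the units to the reservoir and make this decay faster.

### C. A lower bound for the warm-start ansatz

The proof of part (a) uses the fact that the initial state is stationary under the mixer. This fails for warm starts and for sequential mixers, so we need a different obstruction.

**Theorem III.3.** *Let $d\ge1$ and $N=55d+86$, and take the sequential constraint $\sum_iz_i=1$. There are a linear objective, a warm start, and an ordered admissible family with at most 16 operators per qubit, such that the warm-start ansatz with either mixer satisfies*

$$
\Pr\nolimits_{\rm opt}\le64(2p+1)^2\,4^{-d}\qquad\text{for all angles.} \tag{2}
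$$

We make $G(\mathcal F)$ a chain with two halves. An operator conserved by the mixer has low values in the first half and high values at the optimum, as for a particle facing a potential step higher than its bandwidth. A spectral projector of this operator is then conserved exactly by the mixer, and up to exponentially small errors by the phases. The conservation law has the algebraic form familiar from Jordan's lemma and Szegedy's walk [11]. Appendix C gives the details.

## IV. Depth bounds for more general constraints

Without the sequential structure, an exponentially long chain fits in the feasible set, and the constraints can force the mixer to follow it.

**Theorem IV.1.** *Let $m\ge3$ and $d=2^m-3$. For each of (a) and (b) there is a linearly constrained problem, with a linear objective and a warm start, that has a mixing family of $O(m)$ three-qubit merge operators and the stated property.*

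*(a) The objective is minus a single variable. The warm-start ansatz obeys (2) with the simultaneous mixer of every mixing family of merge operators.*

*(b) For that three-qubit family in a specified order, the warm-start ansatz obeys (2) with either mixer.*

*In both cases the constraints can be given in any of these forms:*

1. *$O(m)$ constraints $\sum_{i\in S}z_i=1$, with $N=\Theta(m)$;*
2. *one constraint with positive $O(m)$-bit coefficients, with $N=\Theta(m)$;*
3. *for any fixed $t\ge2$ and large $m$, exactly $t$ sequential constraints, each involving all variables, with $2^m\ge N^{ct}$ for an absolute constant $c>0$.*

In Appendix D the variables are arcs of an acyclic digraph, and the feasible solutions are source-to-sink routes. Merging two consecutive arcs into one steps through the routes by a Towers of Hanoi recursion. Long split-and-merge sequences are themselves known from reconfiguration complexity [12]. What our construction adds is that $A$ takes just two alternating values outside a short initial segment. It therefore cannot drive the state over the potential step, and the depth becomes exponential in the length of the chain.

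## V. Conclusions

The guarantee of Ref. [4] has a finite-depth form, but it cannot be improved to subexponential depth in its stated generality. For the ground-state ansatz with a simultaneous mixer, polynomial-size admissible families and polynomially bounded integer objectives, the worst-case depth is $2^{\Theta(N^2\log N)}$. Any extension based on connectivity alone must allow depth $2^{N^{\Omega(t)}}$ for $t$ sequential constraints, and doubly exponential depth for general coefficients.

These are worst-case results for unit-weight mixers with one mixing angle per layer, and the bounds for sequential mixers use a chosen gate order. For the warm-start ansatz on one sequential constraint, a gap remains between $2^{\Omega(N)}$ and $2^{O(N^2\log N)}$. For that ansatz with $\mathcal F_{\min}$ itself, we have bounded only the adiabatic timescale from below. Whether nonadiabatic angles always reach the optimum in polynomial depth there is open.

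## References

1. E. Farhi, J. Goldstone and S. Gutmann, arXiv:1411.4028.
2. S. Hadfield *et al.*, Algorithms **12**, 34 (2019).
3. L. Binkowski, G. Koßmann, T. Ziegler and R. Schwonnek, arXiv:2302.04968.
4. B. Goldstein-Gelb and P. C. Lotshaw, arXiv:2409.18829.
5. N. Benchasattabuse *et al.*, arXiv:2308.15442.
6. R. Tate and S. Eidenbenz, arXiv:2410.00027.
7. B. N. Bakalov and D. Grantcharov, arXiv:2609.17835.
8. D. Herman *et al.*, arXiv:2612.17208.
9. L. Binkowski and S. Flannigan, arXiv:2611.17537.
10. B. Altshuler, H. Krovi and J. Roland, arXiv:0908.2782.
11. M. Szegedy, Proc. 45th IEEE FOCS, 32 (2004).
12. J. Cardinal, E. D. Demaine, D. Eppstein, R. A. Hearn and A. Winslow, Theor. Comput. Sci. **806**, 332 (2020).
13. S. Jansen, M.-B. Ruskai and R. Seiler, J. Math. Phys. **48**, 102111 (2007).
14. C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).
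15. S. Demko, W. F. Moss and P. W. Smith, Math. Comp. **43**, 491 (1984).
16. M. Jarret and S. P. Jordan, Quantum Inf. Comput. **15**, 181 (2015).

## Appendix A: Proof of Theorem III.1

### 1. The diameter

**Lemma A.1.** *For any sequential constraint and any $b$, the graph $G(\mathcal F_{\min})$ has diameter at most $5N^2$.*

*Proof.* Assume $b<\sum_is_i$, since otherwise there is at most one feasible state. Set $z_{[1,1]}$ aside, and let row $\kappa$ consist of the remaining $l'_\kappa\ge1$ variables with coefficient $\kappa$. Call the ones in these rows *particles*.

Swaps within a row rearrange it freely. Each other operator *raises* a particle from the first position of row $\kappa$ to the first position of row $\kappa+1$ while changing $z_{[1,1]}$ from 1 to 0, or *lowers* it by the reverse move. The case $\kappa=0$ means creating or deleting a particle in row 1. Including the swaps that bring a particle and a vacancy into position, such a step costs at most $l'_\kappa+l'_{\kappa+1}$ moves, where $l'_0=0$.

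Let $h$ be the largest index of a row that is not full. A particle is *loose* if its row index is less than $h$; if all rows are full, none is loose. List the particles in order of nonincreasing row index. While at least two are loose, raise the first loose particle if $z_{[1,1]}=1$, and lower the last particle otherwise.

Each step is possible, because it deletes a particle or moves it to row $h$ or to an empty row. The order is preserved, $h$ never increases, and a particle that is not loose never moves again. A raised particle remains the first loose one as long as it is loose. A lowered particle remains last until it is deleted. These two particles are distinct while the procedure runs, so no particle moves in both directions. Each of the at most $N-1$ particles therefore costs at most $2(N-1)$ moves.

If $z_{[1,1]}=1$ at the end, some row is not full. Raise the loose particle, or create one if there is none, using at most $N$ moves. Now $z_{[1,1]}=0$ and at most one particle is loose. Unless all rows are full,

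$$
b=\sum_{\kappa>h}\kappa l'_\kappa+hn+\rho,\qquad0\le n<l'_h,\quad0\le\rho<h .
$$

Here $n$ counts the particles in row $h$, and $\rho$ is the row of the loose particle, or zero. Thus $b$ determines the number of particles in every row. Two states with the same row counts are within $N^2$ swaps. The diameter is at most $2[2(N-1)^2+N]+N^2\le5N^2$. ∎

Adding operators cannot increase the diameter, so the bound holds for every admissible family.

### 2. From diameter to depth

Put $\eta=\epsilon/(16L)$ and $H(s)=(1-s)H_0+sC+\eta B$, where $H_0=B$ or $A$ according to the ansatz. Then $H=V+\beta B$ with $V$ diagonal and $\beta\ge\eta$. Also $\|H\|\le2L$ and $\|\partial_sH\|\le L$.

Let $\psi$ be the positive unit ground state. The eigenvalue equation gives $\beta\psi(z')\le4L\psi(z)$ for adjacent states. Hence $\psi_{\min}\ge2^{-N/2}(\eta/4L)^D$.

Write a real unit first excited state as $f\psi$. Under the distribution $\psi^2$, the function $f$ has mean zero and variance one, so $\max f-\min f\ge1$. Cauchy–Schwarz along a shortest path between these extremes gives

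$$
E_1-E_0=\beta\sum_{\text{edges }\{z,z'\}}\psi(z)\psi(z')\,(f(z)-f(z'))^2\ \ge\ \frac{\eta\,2^{-N}(\eta/4L)^{2D}}{D}=:\Delta .
$$

We use the adiabatic theorem [13, Theorem 3] in the following form. For a linear path with a simple ground state, gap at least $\Delta$ and $\|\partial_sH\|\le L$, evolution for time $T$ follows the ground state, up to a phase, with error $O((L\Delta^{-2}+L^2\Delta^{-3})/T)$.

A first-order product formula with $p$ steps has error $O((TL+T^2L^2)/p)$ for either mixer and any order. Both errors can be made at most $\sqrt\epsilon/8$ with $p=2^{O(N)}(L/\epsilon)^{O(D)}$.

Finally, for integer-valued diagonal $V$, the ground state of $V+\eta B$ satisfies $\langle V\rangle-\min V\le\eta L$. It therefore misses the minimizers of $V$ with probability at most $\epsilon/16$. So the initial state is within $\sqrt{\epsilon/8}$ of the ground state of $H(0)$, and the nonoptimal part of the ground state of $H(1)$ has norm at most $\sqrt\epsilon/4$. The four errors sum to less than $\sqrt\epsilon$. ∎

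## Appendix B: Proof of Theorem III.2

Fix a feasible $z^o$ supported in the reservoir, and write $|z|$ for Hamming weight. Put $\Phi_0(z)=\sum_l\min\{\max\{l-2,0\},k\}\,z_{[1,l]}$. We use these parameters:

| Family | $\Phi$ | $R$ | $\Lambda$ | $\theta$ |
|---|---|---|---|---|
| $\mathcal F_{\min}$ | $\Phi_0$ | $\lfloor k^2/10^4\rfloor$ | $k$ | $1/2$ |
| $\mathcal F_*$ | $\Phi_0$ | $\lfloor k^2/10^4\rfloor$ | $k^2$ | $1/k$ |
| $\mathcal F_{3\text{-max}}$ | $\lvert z\rvert-1$ | $\lfloor k/100\rfloor$ | $k^2$ | $1/2$ |

In each case $\Phi$ changes by at most one along an edge, $\Phi(v)=0$, $\Phi(z^o)>R$, and $\theta^R=2^{-\Omega(g(N))}$. Let $Q_j$ project onto the states with $\Phi=j$.

### 1. Decay of the ground state

**Lemma B.1.** *For large $k$, every state with $\Phi\le R+1$ has $|z|\le k/40$. For $0\le j\le R$,*

$$\|Q_jBQ_j\|\le\Lambda/4,\qquad\|Q_jBQ_{j+1}\|\le\theta\Lambda/8 .$$

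*Proof.* We use two facts. A set of distinct positive integers with sum at most $x$ has at most $\sqrt{2x}$ elements. The norm of a matrix is at most the geometric mean of its largest absolute row sum and largest absolute column sum.

Suppose $\Phi_0\le R+1$. Count separately the first two variables, the other coefficient-one variables outside the reservoir, the reservoir, and the larger coefficients. This gives

$$|z|\le2+\sqrt{2(R+1)}+(R+1)/k+\sqrt{2k}\le k/40 .$$

Apart from $M_{\{[1,1],[1,2]\},[2,1]}$, each operator of $\mathcal F_{\min}$ acting on $z$ moves a one along the coefficient-one variables or along $[2,1],\ldots,[k,1]$. The degree of $z$ is therefore at most $2|z|+1\le k/16$. The extra swaps of $\mathcal F_*$ preserve $\Phi_0$ and add at most $2k|z|\le k^2/20$ to the degree. This settles the first two families.

For $\mathcal F_{3\text{-max}}$ we have $|z|\le R+2\le k/40$. Swaps preserve $\Phi$ and contribute degree at most $4k|z|\le k^2/10$. A three-qubit merge is determined by its pair $I$, because each coefficient above one occurs once. A state thus has at most $\binom{4k}2\le8k^2$ neighbors of larger weight and at most $(k/40)^2/2$ of smaller weight. Hence $\|Q_jBQ_{j+1}\|\le k^2/20$. ∎

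**Lemma B.2.** *Let $\psi$ be the ground state of $\alpha A+\beta B+\gamma C$, with $\alpha,\gamma\ge0$ and $\beta>0$, and put $\mu_j=\|Q_j\psi\|$. Then $\mu_j\le\theta^{\min(j,R+1-j)}$ for $0\le j\le R+1$. If $\gamma=0$, then also $\mu_0\le\theta^{R+1}$.*

*Proof.* The trial state $z^o$ gives $E_0\le0$. As a second trial state, take a uniform superposition of reservoir states. For $\mathcal F_{\min}$, split the reservoir into $k$ adjacent pairs and use the states with exactly one 1 in each pair. For the other families, use all reservoir states of weight $k$. This trial state has $\langle A\rangle=k$, $\langle B\rangle\le-\Lambda$ and $\langle C\rangle=0$. Averaging the two bounds gives $E_0\le(\alpha k-\beta\Lambda)/2$.

On states with $\Phi\le R$ we have $A\ge k/2$, so $\alpha A-E_0\ge\beta\Lambda/2$. Project the eigenvalue equation with $Q_j$ for $1\le j\le R$, where $C$ vanishes. Lemma B.1 gives

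$$
\frac\Lambda2\mu_j\le\frac\Lambda4\mu_j+\frac{\theta\Lambda}8(\mu_{j-1}+\mu_{j+1}),
$$

so $\mu_j\le\theta\max(\mu_{j-1},\mu_{j+1})$. If $\gamma=0$, this also holds at $j=0$ with $\mu_{-1}=0$. Iterating and using $\mu_j\le1$ proves both claims. ∎

### 2. Proof of part (a)

We apply the standard hybrid argument [14]; compare the search bound of Ref. [5]. The mixer changes $\psi_0$ only by a phase, and $\|(e^{-i\gamma C}-1)\psi_0\|\le2\psi_0(v)$. After $p$ layers the state is therefore within $2p\,\psi_0(v)$ of a phase times $\psi_0$. Its amplitude on $v$ is at most $(2p+1)\psi_0(v)$, and $\psi_0(v)\le\theta^{R+1}$ by Lemma B.2. ∎

### 3. Proof of part (b)

Let $h=\lfloor R/2\rfloor$ and $Q=\sum_{j\le h}Q_j$, and put $w(s)=\|Q\psi(s)\|^2$ for the ground state $\psi(s)$. Then $w(0)=0$ and $w(1)=1$.

First-order perturbation theory gives $|\langle E_j|\partial_s\psi\rangle|\le T_A(E_j-E_0)$. Therefore

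$$
|w'|\le2T_A\sum_{j>0}(E_j-E_0)\,|\langle E_j|Q|\psi\rangle|\le2^{N/2+1}\,T_A\,\|(H-E_0)Q\psi\| .
$$

Now $(H-E_0)Q\psi=\beta[B,Q]\psi$. By the two lemmas its norm is at most $\|Q_hBQ_{h+1}\|(\mu_h+\mu_{h+1})\le k^2\theta^h$. Integrating over $s$ yields $T_A\ge2^{-N/2-1}k^{-2}\theta^{-h}$, which is $2^{\Omega(g(N))}$ for $\mathcal F_{\min}$ and $\mathcal F_*$. ∎

## Appendix C: Proof of Theorem III.3

### 1. Chains with a conserved projector

A *cell* is a bipartite graph on *hubs* and *points*. Two of its points are its left and right *ports*. We use two kinds of cell, each either *light* or *heavy*.

- A **tree cell** has one hub, adjacent to both ports. In a heavy cell the hub is also adjacent to ten further points.
- A **block cell** has point set $X\cup X'$, where $|X|=|X'|=8$. The overlap $|X\cap X'|$ is 1 in a light cell and 6 in a heavy cell. The left port lies in $X\setminus X'$ and the right port in $X'\setminus X$. One group of eight hubs is completely joined to $X$, and a second group of eight to $X'$.

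An *$(\ell,d)$-chain* consists of $\ell+d+1$ light cells followed by $d+1$ heavy cells, all of one kind. Each right port is identified with the next left port.

Let $J$ be the adjacency matrix and $\Pi$ the projector onto hubs. For block cells write $J=J_1+J_2$, separating the edges at first and second hub groups. These operators preserve the space $\mathcal K$ of vectors that are constant on each hub group, which for tree cells is the whole space. Let $\mathcal U\subset\mathcal K$ consist of the vectors supported in the first $\ell$ cells. Let $\mathcal V\subset\mathcal K$ consist of those supported on the hubs of the last cell.

The estimates below use the polynomial method for banded matrices [15]. Paths with pendant vertices were used to produce small adiabatic gaps in Ref. [16].

**Lemma C.1.** *Put $\delta=2^{2-d}$. There is an orthogonal projector $P$ on $\mathcal K$ that commutes with $\Pi$ and $J$, and for block cells with $J_1$ and $J_2$, such that*

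$$\|Pu\|\le\delta\|u\|\quad(u\in\mathcal U),\qquad\|(1-P)v\|\le\delta\|v\|\quad(v\in\mathcal V).$$

*Proof for tree cells.* Let $P$ be the spectral projector of $J^2$ on $(8,\infty)$. It commutes with $J$, and with $\Pi$ because the graph is bipartite.

Walks of length $2d$ from the first $\ell$ cells stay in the light part, which is a path and has norm at most 2. Hence $\|Pu\|\le8^{-d}\|J^{2d}u\|\le2^{-d}\|u\|$.

On the hubs, $J^2-12$ is tridiagonal with off-diagonal entries 1, and its diagonal vanishes on the last $d+1$ hubs. Hence $\|(1-P)v\|\le4^{-d}\|(J^2-12)^dv\|\le2^{-d}\|v\|$.

*Proof for block cells.* List the sets $X,X'$ of successive cells as $X_1,X_2,\ldots$, and let $F$ have their indicator vectors as columns. Only consecutive sets intersect, so $\Gamma=F^TF=8+Y$ with $Y$ tridiagonal and zero on the diagonal. The entry $Y_{j,j+1}$ is 6 inside a heavy cell and 1 otherwise. Thus $\|Y\|\le7$ and $1\le\Gamma\le15$.

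Represent each hub group by its normalized uniform vector. Let $\Pi_1,\Pi_2$ project onto the odd and even indices. On $\mathcal K=(\text{points})\oplus(\text{groups})$,

$$
J_a=\sqrt8\begin{pmatrix}0&F\Pi_a\\ \Pi_aF^T&0\end{pmatrix},\qquad a=1,2 .
$$

Let $\tilde P$ be the spectral projector of $Y^2$ on $(8,\infty)$. It commutes with $\Gamma$, $\Pi_1$ and $\Pi_2$. Since $F\Gamma^{-1/2}$ is an isometry,

$$P=\big(F\Gamma^{-1/2}\tilde P\,\Gamma^{-1/2}F^T\big)\oplus\tilde P$$

is an orthogonal projector, and it commutes with $\Pi$. Its first block times $F\Pi_a$ equals $F\tilde P\Pi_a=F\Pi_a\tilde P$. So $P$ commutes with each $J_a$.

If $\xi$ is supported on the first $2\ell+1$ indices, then $Y^{2d}\xi$ involves only unit entries of $Y$. As before, $\|\tilde P\xi\|\le2^{-d}\|\xi\|$. For $u\in\mathcal U$, apply this to the hub part of $u$ and to $F^T$ times its point part. Since $\|\Gamma^{-1/2}\|\le1$ and $\|F\|<4$, we get $\|Pu\|\le\delta\|u\|$.

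On the last $2d+2$ indices, $Y$ restricts to $6Y_0+Y_1$, where $Y_0^2=1$ and $\|Y_1\|\le1$. The square of this restriction has spectrum in $[25,49]$. Walks of length at most $2d$ from the last two indices stay in this range of indices. Therefore

$$\|(1-P)v\|\le29^{-d}\|(Y^2-37)^dv\|\le(12/29)^d\|v\|.\qquad∎$$

**Lemma C.2.** *Suppose a circuit on $\mathcal K$ starts in $\mathcal U$. Suppose each layer is a product of unitaries commuting with $P$, one unitary equal to the identity on $\mathcal U^\perp$, and one equal to the identity on $\mathcal V^\perp$. After $p$ layers, the probability in $\mathcal V$ is at most $64(2p+1)^24^{-d}$.*

*Proof.* Each exceptional unitary has the form $U=1+Q(U-1)Q$, where $Q$ projects onto $\mathcal U$ or $\mathcal V$. Thus

$$\|PU(1-P)\|\le2\|PQ\|\,\|Q(1-P)\|\le2\delta .$$

The quantity $\|P\psi\|$ starts at most $\delta$ and grows by at most $4\delta$ per layer. The final component in $\mathcal V$ has norm at most $\|P\psi\|+\delta\le(4p+2)\delta$. ∎

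### 2. Ordering the gates

In a block chain, label each hub group and its adjacent point set by $\mathbb Z_2^3$. Give the edge of $J_a$ between hub $x$ and point $y$ the color $(a,x+y)$. Each color class is a matching, so its edge operators commute. For fixed $a$, the eight matchings also commute, because the product of two of them translates labels by the sum of their colors.

Applying the edge gates color by color, with $a=1$ first, therefore gives exactly

$$e^{i\beta J_2}e^{i\beta J_1}. \tag{3}$$

This unitary preserves $\mathcal K$ and commutes with $P$ for every $\beta$.

### 3. The instance

Take the block $(1,d)$-chain and add a complete graph on each hub group. There are $1+30(d+2)+25(d+1)=55d+86$ vertices, and the maximum degree is 16. Put a qubit on each vertex and a swap on each edge. Under the constraint $\sum_iz_i=1$, the graph $G(\mathcal F)$ is this graph.

The family is admissible once the qubits are numbered along a Hamiltonian path. To find one, order the points from left to right so that each $X_j$ is an interval. Assign each consecutive pair of points to the first $X_j$ containing it. Each $X_j$ receives between one and seven pairs. Partition its eight hubs into that many nonempty parts, and visit one part between the two points of each pair.

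The added edges split into seven commuting matchings, according to the sum of their endpoint labels. Applied matching by matching after (3), they act on $\mathcal K$ as $e^{7i\beta\Pi}$. The simultaneous mixer acts on $\mathcal K$ as $e^{i\beta(J+7\Pi)}$. Both mixers thus commute with $P$.

Let $z^o$ be the first left port, so that $A=2-2|z^o\rangle\langle z^o|$. Let $\mathcal C$ be minus the sum of the variables on the hubs of the last cell. Lemma C.2 gives (2). ∎

## Appendix D: Proof of Theorem IV.1

### 1. A digraph whose routes form a long path

We build a layered digraph in which subscripts denote layers. It has a source $\sigma=r_0^1=r_0^2=r_0^3$ and a sink $\tau$ in layer $m+1$. It contains three *rails* $r_0^e\to r_1^e\to\cdots\to r_m^e$, for $e=1,2,3$, and an arc $\sigma\to o_1$.

The remaining arcs are listed below. *Short* arcs advance one layer and *long* arcs advance two. The triple $(e,f,g)$ ranges over the permutations of $(1,2,3)$. The vertices $\bar w_j^{ef}$ are a second copy of the $w_j^{ef}$, defined by the same rules on the same rails.

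| Vertex | Short arcs from | Long arcs from |
|---|---|---|
| $o_j$, $2\le j\le m$ | $o_{j-1},\ r^1_{j-1}$ | $r^1_{j-2}$ |
| $w_2^{ef}$ | $r_1^e,\ r_1^f$ | $\sigma$ |
| $w_j^{ef}$, $3\le j\le m$ | $r^e_{j-1},\ w^{eg}_{j-1},\ w^{gf}_{j-1},\ r^f_{j-1}$ | $r^e_{j-2},\ r^g_{j-2},\ r^f_{j-2}$ |
| $\tau$ | $o_m,\ w_m^{12},\ \bar w_m^{23},\ r_m^3$ | $r^1_{m-1},\ r^2_{m-1},\ r^3_{m-1}$ |

We call directed paths *routes*. In every row, the $i$th long arc is parallel to exactly two two-arc routes. These pass through the $i$th and $(i+1)$th vertices of the middle column, and we call them its left and right *detours*.

Let $\mathcal P(x)$ be the graph on the routes from $\sigma$ to $x$, where an edge exchanges a long arc with one of its detours. It is a single vertex when $x$ is $o_1$ or lies on a rail.

**Lemma D.1.** *For every vertex $x$ in the table, and every barred copy, $\mathcal P(x)$ is a path. It alternates between routes with no long arc and routes with one, beginning and ending with the former. The left and right neighbors of a route with a long arc use that arc's left and right detours.*

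*Proof.* We induct on the layer, and also track the two ends of the path. The right end enters $x$ from the last vertex in the middle column. The left end is the left end for the first vertex in that column, extended to $x$.

The routes whose last arc is a short arc from $y$ form a copy of $\mathcal P(y)$. Place these copies in the listed order. Each long arc into $x$ ends exactly one route, since its tail lies on a rail. That route's only neighbors are given by its two detours. By the table and the description of the ends, they are the right end of one copy and the left end of the next. There are no other edges between the pieces, so they join into a path with the stated properties. ∎

Let $n_j$ count the routes with a long arc in $\mathcal P(w_j^{ef})$. Then $n_2=1$ and $n_j=2n_{j-1}+3$, so $n_m=d$. Along $\mathcal P(\tau)$, the routes with a long arc come in consecutive groups of sizes $m-1,\,1,\,d,\,1,\,d,\,1$.

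### 2. Embedding the chain

Call a long arc heavy if it enters a barred vertex or goes from $r^3_{m-1}$ to $\tau$, and light otherwise. Replace every long arc by a light or heavy cell accordingly, using tree cells for (a) and block cells for (b):

- each hub becomes a parallel copy of the long arc;
- the ports become its two detours;
- each other point becomes a new two-arc route through a new vertex in the intermediate layer.

Take one variable per arc, giving $\Theta(m)$ variables. Each edge of a cell defines a three-qubit merge operator, which exchanges a hub arc with the two arcs of a point. Let $\mathcal F$ be the set of these operators.

Every long arc leads from a rail to a vertex off the rails, and no arc leads back. A route therefore uses at most one hub arc or new vertex. By Lemma D.1 and the count above, the routes from $\sigma$ to $\tau$, with the moves of $\mathcal F$, form exactly an $(m,d)$-chain.

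### 3. The constraints

*Form 1.* Order the vertices by layer. For every nonempty proper initial segment, require exactly one selected arc to leave it. Differences of consecutive equations give flow conservation. A zero-one unit flow in an acyclic digraph is a single route, so the feasible states are precisely the routes from $\sigma$ to $\tau$. There are $O(m)$ equations, each with $O(1)$ variables. Every operator of $\mathcal F$ preserves each of them, since a long arc crosses the same cuts as a parallel two-arc route.

*Form 2.* Let $q$ be a constant larger than the number of variables in any of these equations. Add the equations with weights $1,q,q^2,\ldots$. No carries occur, so the resulting equation is equivalent to the system. Its coefficients are positive and have $O(m)$ bits.

*Form 3.* Split the equations into $t-1$ groups of size at most $n=O(m/t)$. Combine each group in base $q$, obtaining left-hand sides $G_1,\ldots,G_{t-1}$. Put $G=\sum_aG_a$ and $K=3tq^n$. With new variables $y,y',y_1,\ldots,y_K$, form the expressions

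$$3(G_a+G)+y+y'+\sum_{j=1}^Kjy_j,\qquad a=1,\ldots,t-1 .$$

Form one more by adding $\sum_jy_j$ to the first. Set each expression equal to its value on a route with all new variables zero.

Every old variable has a coefficient between 3 and $K$, so all $t$ constraints are sequential. The first and last force $y_j=0$ for all $j$, and reduction modulo 3 then forces $y=y'=0$. The values $G_a+G$ determine every $G_a$, so the feasible set is unchanged. For large $m$ we have $N=O(m)+K\le2^{O(m/t)}$, with an absolute constant in the exponent.

### 4. The bound

Let $z^o$ be the route $\sigma\to o_1\to\cdots\to o_m\to\tau$, which is the first left port. Let $\mathcal C$ be minus the sum of the variables on the hub arcs from $r^3_{m-1}$ to $\tau$. In case (a) this is a single variable. On $\mathcal K$, the operator $-C$ is the projector onto $\mathcal V$.

The operator $A$ is constant on hub groups, because $z^o$ uses no hub arc. A route outside the first $m$ cells visits no $o_j$, so it shares no arc with $z^o$. It has $m$ arcs if it is a hub and $m+1$ otherwise. Hence $A=2m+2-\Pi$ on $\mathcal U^\perp$. It follows that $e^{-i\alpha A}$ is a product of a unitary commuting with $P$ and a unitary equal to the identity on $\mathcal U^\perp$.

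In case (a), a merge operator that joins two feasible states replaces one arc by a route with the same endpoints. The digraph is layered and has no parallel arcs, so this operator belongs to $\mathcal F$. The graph of any family of merge operators is therefore a spanning subgraph of the chain. The chain is a tree, so every mixing family has $B=-J$.

In case (b), the family $\mathcal F$ has $B=-J$ by construction. Use the same labels in all cells arising from the same long arc. Each merge operator is then a sum of disjoint edges of one color, so ordering by color gives the sequential mixer (3).

In every case the mixer preserves $\mathcal K$ and commutes with $P$, and Lemma C.2 gives (2). ∎
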